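# Tight Oracle Bounds for the Pareto Point Selected by Scaled Multiobjective Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear convergence theorem for the scaled proximal gradient method for multiobjective optimization (SPGMO) measures the distance to one particular Pareto solution, the limit of the method. We determine how fast any algorithm can approach this point. Consider $m\ge2$ objectives on $\mathbb R^n$, $n\ge2$, that are $\mu_i$-strongly convex and $L_i$-smooth. Run the method with constant scalings $\alpha_i\ge L_i$, and put $q=\min_i\mu_i/\alpha_i$. If an objective attaining $q$ has $\mu_i<L_i$, the best worst-case linear rate is exactly $1-q$, even for randomized algorithms that use derivatives of all orders. The method itself attains this rate. If two objectives attain $q$ and have $L_i\ge3\mu_i$, the minimax relative error with $N$ adaptive rounds and $N+S$ queries is

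$$(1-q)^{N+\log_2\log_2(S+2)}$$

up to factors depending only on $n$. Under the latter assumption, the limit of SPGMO costs $\Theta(\kappa\ln(1/\varepsilon))$ sequential queries and the limit of the unscaled method costs $\Theta(\zeta\kappa\ln(1/\varepsilon))$, where $\kappa$ is the largest condition number and $\zeta$ is the objective imbalance. In the worst case, therefore, scaling and Nesterov's acceleration can gain their speed only by heading for a different Pareto solution.

**Keywords** Multiobjective optimization · Scaled gradient method · Oracle complexity · Lower bounds · Acceleration

**Mathematics Subject Classification** 90C29 · 90C25 · 68Q25

## 1 Introduction

A multiobjective optimization problem usually has a continuum of Pareto solutions, which represent different trade-offs among the objectives. A method that returns one point thus does two things: it reaches the Pareto set, and it selects a member of that set.

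Descent methods make the selection without asking for weights. They go back to Mukai [6] and to Fliege and Svaiter [4], and Tanabe et al. [12] extended them to composite problems as the proximal gradient method (PGMO). Every step improves all objectives, and the point finally selected is determined by the starting point and the path taken from it.

For $\mu_i$-strongly convex and $L_i$-smooth objectives, put

$$\kappa:=\max_i\frac{L_i}{\mu_i},\qquad \zeta:=\frac{L_{\max}/\mu_{\min}}{\kappa}.$$

PGMO converges to its limit in $O(\zeta\kappa\ln(1/\varepsilon))$ iterations [13]. Chen, Tang and Yang [1] identified $\zeta$ as a measure of objective imbalance and removed it by dividing each objective by $L_i$. Their SPGMO converges to its limit in $O(\kappa\ln(1/\varepsilon))$ iterations. With Nesterov's momentum they obtained a method, ASPGMO, that reduces a merit function at the rate $1-1/\sqrt\kappa$.

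With one objective, all such methods compute the same point, and the accelerated rate is the best possible in high dimension [2, 8]. Sampaio [10] transferred the scalar lower bound to the task of finding some Pareto stationary point, again of order $\sqrt\kappa\ln(1/\varepsilon)$. With several objectives, however, the limits of the three methods need not agree. This leaves a question: can the Pareto point selected by PGMO or SPGMO be reached faster than the method itself reaches it?

We study the question for the smooth problem

$$\min_{x\in\mathbb R^n}f(x)=(f_1(x),\dots,f_m(x)),\qquad m\ge2,\ n\ge2,\tag{MOP}$$

and for the method with constant scalings $\alpha_i\ge L_i$. Put $q:=\min_i\mu_i/\alpha_i$. Then $q=1/\kappa$ for SPGMO and $q=1/(\zeta\kappa)$ for PGMO. The lower bounds also apply to the larger composite class of [1]. Our contributions are as follows.

(i) Suppose that some objective attaining $q$ has $\mu_i<L_i$. We prove that the optimal worst-case linear rate for approaching the limit is exactly $1-q$. The factor $\sqrt{1-q}$ of [1, 13] can thus be squared, but neither momentum, randomization nor higher derivatives give any further improvement.

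(ii) Suppose that two objectives attain $q$ and have $L_i\ge3\mu_i$. For algorithms with $N$ adaptive rounds and $N+S$ queries, we determine the minimax error for all $N$, $S$ and $q$, up to factors depending only on $n$. The $S$ additional parallel queries are worth $\log_2\log_2(S+2)$ iterations. For two objectives, the lower bound holds even when the Pareto set is known and one only has to decide which of its two endpoints will be selected.

(iii) Under the assumption of (ii), the complexities $\zeta\kappa\ln(1/\varepsilon)$ and $\kappa\ln(1/\varepsilon)$ are optimal among all sequential algorithms for the points selected by PGMO and SPGMO, respectively. This holds for every $\varepsilon$ below an absolute constant.

These results concern the selected point. They do not say that some Pareto solution is hard to find. The distinction has a precedent in the PSPACE-completeness of computing the solutions selected by the Lemke–Howson algorithm [5] and by the simplex method [3]. Our bounds are instead unconditional query bounds.

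The proofs use three earlier ideas. Hiding a perturbation where an algorithm has not looked is classical in oracle complexity [8]; see [7] for parallel queries. The argument about rounds is a form of pointer chasing [9]. Finally, Svaiter [11] proved that the steepest descent direction is Hölder continuous with optimal exponent $1/2$. We show that this square-root behavior can be repeated at every step without making the method converge faster.

Section 2 fixes the notation, and Section 3 recalls the method and defines the oracle model. Section 4 establishes the optimal linear rate. Section 5 proves the tight bounds with parallel queries. Section 6 applies them to objective imbalances and acceleration, and Section 7 concludes.

## 2 Preliminaries

We use the Euclidean inner product and norm, and the operator norm for matrices. We write $[m]:=\{1,\dots,m\}$, and $u\preceq v$ for the componentwise order.

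**Definition 2.1** A point $x^*$ is a Pareto solution of (MOP) if there is no $x$ with $f(x)\preceq f(x^*)$ and $f(x)\ne f(x^*)$.

**Definition 2.2** Given $0<\mu_i\le L_i$, the class $\mathcal F$ consists of all $f$ whose components are differentiable and satisfy

$$\frac{\mu_i}2\|z-x\|^2\le f_i(z)-f_i(x)-\langle\nabla f_i(x),z-x\rangle\le\frac{L_i}2\|z-x\|^2\qquad\text{for all }x,z\in\mathbb R^n.$$

Fix scalings $\alpha_i\ge L_i$ and put

$$\phi_i:=\frac{f_i}{\alpha_i},\qquad q:=\min_{i\in[m]}\frac{\mu_i}{\alpha_i},\qquad \rho:=1-q.$$

Every convex combination of the $\phi_i$ is $q$-strongly convex and $1$-smooth. We assume $q<1$ throughout.

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and has compact support in $(-1,1)$. For $z,v\in\mathbb R^2$ and $r>0$, define the bump

$$b_{z,v,r}(x):=\langle v,x-z\rangle\,\chi(\|x-z\|/r).$$

It is $C^\infty$, is supported in the open disc of radius $r$ about $z$, and has gradient $v$ wherever $\|x-z\|\le r/2$. By rescaling, there is an absolute constant $C_0\ge1$ with

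$$\|\nabla^2b_{z,v,r}\|\le C_0\|v\|/r.\tag{1}$$

## 3 The scaled gradient method and its limit

For (MOP), the method of [1] reads as follows.

> **Algorithm 1** (scaled gradient method). Given $x^0$, for $k=0,1,\dots$ set
> $$d^k:=\arg\min_d\ \max_{i\in[m]}\Big\{\frac{\langle\nabla f_i(x^k),d\rangle}{\alpha_i}+\frac12\|d\|^2\Big\},\qquad x^{k+1}:=x^k+d^k.$$

The choice $\alpha_i=L_i$ gives SPGMO, and $\alpha_i=L_{\max}$ gives PGMO. By duality [4], $p^k:=-d^k$ is the element of least norm in $\operatorname{conv}\{\nabla\phi_i(x^k):i\in[m]\}$. Equivalently, $p^k$ lies in this hull and

$$\langle\nabla\phi_i(x^k),p^k\rangle\ge\|p^k\|^2\qquad\text{for all }i\in[m].\tag{2}$$

Theorem 4.1 of [1] states that the distance from the SPGMO iterates to their limit decreases by the factor $\sqrt{1-1/\kappa}$ per step. For one objective the exact factor is $1-q$ [14]. We need the corresponding estimate as a tool. It follows by applying the scalar argument to the weighted sum that is active at each step.

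**Lemma 3.1** Let $f\in\mathcal F$. The iterates converge to a Pareto solution $x^*$ with $f(x^*)\preceq f(x^k)$ for all $k$. The distances $r_k:=\|x^k-x^*\|$ are nonincreasing, and

$$r_k\le\|p^k\|/q,\qquad \|p^k\|\le2\rho^kr_0,\qquad r_k\le7\rho^kr_0.$$

*Proof* Smoothness and (2) give

$$\phi_i(x^{k+1})\le\phi_i(x^k)-\tfrac12\|p^k\|^2.\tag{3}$$

Let $\Phi$ be a convex combination of the $\phi_i$ with $\nabla\Phi(x^k)=p^k$. The function $\frac12\|\cdot\|^2-\Phi$ is convex and $\rho$-smooth, so its gradient $T$ is $\rho$-Lipschitz. Since $T(x^k)=x^{k+1}$,

$$\|p^{k+1}\|\le\|\nabla\Phi(x^{k+1})\|=\|T(x^k)-T(x^{k+1})\|\le\rho\|p^k\|.$$

Hence the iterates converge and $r_k\le\|p^k\|/q$. The limit is the unique minimizer of some convex combination of the $\phi_i$, so it is a Pareto solution. By (3), $f(x^*)\preceq f(x^k)$.

Next, (3) and the convexity and smoothness of $\Phi$ yield

$$\frac12\sum_{j>k}\|p^j\|^2\le\Phi(x^{k+1})-\Phi(x^*)\le\langle p^k,x^k-x^*\rangle-\frac12\|p^k\|^2=\frac12(r_k^2-r_{k+1}^2).$$

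Thus $r_k$ is nonincreasing, $\|p^0\|\le2r_0$, and $\sum_jj\|p^j\|^2\le r_0^2$.

If $q>1/2$, then $r_k\le\|p^k\|/q\le4\rho^kr_0$. Otherwise put $K:=\lfloor1/q\rfloor\ge2$, so that $\rho^K\ge1/4$. For $k\le K$ we have $r_k\le r_0\le4\rho^kr_0$. Moreover,

$$r_0^2\ge\|p^K\|^2K(K+1)/2\ge\|p^K\|^2/(3q^2).$$

For $k\ge K$ this gives $r_k\le\rho^{k-K}\|p^K\|/q\le4\sqrt3\,\rho^kr_0$. ∎

We now define the competitors of Algorithm 1. A *query* at $x$ returns the values and all existing derivatives of all objectives at $x$.

**Definition 3.1** For integers $N\ge1$ and $S\ge0$, an $(N,S)$-algorithm makes at most $N+S$ queries in at most $N$ rounds and then outputs a point $\hat x$. The queries of a round may depend on the answers of earlier rounds and on a random seed. The algorithm knows $\mu$, $L$, $\alpha$, $x^0$ and a radius $R$, and its computations are unrestricted. The minimax error is

$$\mathcal E(N,S):=\inf_{\text{algorithms}}\ \sup\Big\{\frac{\mathbb E\|\hat x-x^*\|}{R}:\ f\in\mathcal F,\ \|x^0-x^*\|\le R\Big\},$$

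where $x^*$ is the limit of Algorithm 1 for $f$ started at $x^0$.

Sequential algorithms with $N$ queries correspond to $S=0$. Translations and the substitution $f\mapsto\lambda^2f(\cdot/\lambda)$ show that $\mathcal E$ does not depend on $x^0$ or $R$.

It suffices to prove lower bounds for $n=2$. Indeed, we may add $\frac{\mu_i}2\|x'\|^2$ to $f_i$ for the remaining coordinates $x'$, and start at $x'=0$. In the plane we write $x=(t,y)$ and $p=(p_t,p_y)$.

## 4 Optimal linear rate for the selected Pareto point

### 4.1 A slow trajectory with room for perturbations

A slow trajectory requires curvature close to the minimum value $q$, whereas adding a bump requires spare curvature. We reconcile the two by placing the spare curvature in strips of fixed width around the iterates.

**Lemma 4.1** Let $\nu\in(0,1]$, $\tau:=(1+\nu)q$ and $w:=q/4$. There are numbers $1=t_0<t_1<\cdots$ and a $C^\infty$ function $A$ with the following properties.

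(i) $q\le A''\le\tau$. Moreover, $A(t)=\tau t^2/2$ for $t\le1+w$, and $A''(t)=\tau$ for $|t-t_j|\le w$.

(ii) For $j\ge1$, the number $\ell_j:=A'(t_j)$ equals $t_j-t_{j-1}$. It satisfies $\tau\le\ell_j\le3q\rho^{-j}$, and $t_j\le3\rho^{-j}$.

*Proof* Let $\omega(s):=\chi(s/(2w))$ and $I:=\int\omega\le q$. Define

$$\ell_j:=(\tau+\nu I)\rho^{-j}-\nu I\quad(j\ge0),\qquad t_j:=1+\ell_1+\dots+\ell_j.$$

The bounds in (ii) follow from $\tau+\nu I\le3q$. Define $A$ by $A(0)=A'(0)=0$ and

$$A''(t)=q+\nu q\Big[\omega(\max\{t-1,0\})+\sum_{j\ge1}\omega(t-t_j)\Big].$$

Since $\ell_j>4w$, the terms in brackets have disjoint supports, which proves (i). Finally, $A'(t_0)=\tau=\ell_0$ and

$$A'(t_j)-A'(t_{j-1})=q\ell_j+\nu qI=\ell_j-\ell_{j-1}.\qquad∎$$

Put

$$H(t,y):=A(t)+\frac\tau2y^2,\qquad \Omega_0:=\{t\le1+w\},\qquad \Omega_j:=\{|t-t_j|\le w\}\quad(j\ge1).$$

The sets $\Omega_j$ are disjoint, and $\nabla^2H$ is $\tau$ times the identity on each of them. We may therefore add to $H$, for each $j$, a smooth function supported in $\Omega_j$ whose Hessian has norm at most $\nu q$. All Hessian eigenvalues of the resulting function lie in

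$$[\,q,\ (1+2\nu)q\,].\tag{4}$$

### 4.2 The optimal rate

**Theorem 4.1** Let $m,n\ge2$. Assume that $\mu_1/\alpha_1=q$ and $\mu_1<L_1$, and put $\nu:=\min\{1,(L_1/\mu_1-1)/2\}$. Then, for all $N\ge1$,

$$\frac{\nu q^2}{64C_0(N+1)}\,\rho^{N+1}\le\mathcal E(N,0)\le7\rho^N.$$

In particular, $\lim_{N\to\infty}\mathcal E(N,0)^{1/N}=1-q$.

*Proof* The upper bound is Lemma 3.1. For the lower bound, let $K:=N+1$, $x^0:=(t_K,0)$ and $\gamma:=\nu qw/C_0$. We use $K+1$ instances. In instance $0$ we set $\phi_1:=H$. In instance $j\in[K]$ we set

$$\phi_1:=H+b_{(t_j,0),(0,\gamma),w}.$$

In all of them,

$$\phi_i(x):=\frac{\mu_i}{2\alpha_i}\|x\|^2+t_Kt+My\qquad(i\ge2),$$

where $M\ge\gamma$ is chosen below. By (1) and (4), all instances belong to $\mathcal F$. By Lemma 3.1, they satisfy $\|x^0-x^*\|\le\|\nabla\phi_1(x^0)\|/q\le R:=4\rho^{-K}$.

At each iterate on the positive $t$-axis we have $0\preceq\nabla\phi_1\preceq\nabla\phi_i$, so (2) gives $p^k=\nabla\phi_1(x^k)$. In instance $0$, the iterates are $(t_K,0),\dots,(t_0,0)$, after which they contract by the factor $1-\tau$. The limit is the origin.

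In instance $j$, the iterates are the same up to $(t_j,0)$, and the next one is $(t_{j-1},-\gamma)$. The limit $(t^*,y^*)$ therefore satisfies $\phi_2(t^*,y^*)\le\phi_2(t_{j-1},-\gamma)$. The function $\phi_2-My$ is bounded below and does not depend on $M$. Hence $y^*\le-\gamma/2$ for every $j\in[K]$ once $M$ is large.

Run an $(N,0)$-algorithm on instance $0$. It misses at least one of the $N+1$ disjoint discs that support the bumps. Thus some fixed disc $j$ is missed with probability at least $1/(N+1)$. On that event the algorithm gives the same output on instances $0$ and $j$, whose limits are at least $\gamma/2$ apart. On one of the two instances its expected error is at least $\gamma/(4(N+1))$. Division by $R$ completes the proof. ∎

**Example 4.1** Let $m=2$, $(\mu_1,L_1)=(1,1.01)$ and $(\mu_2,L_2)=(L,L)$ with $L$ large. Both objectives are almost perfectly conditioned, and SPGMO approaches its limit at the rate $1/101$. Yet no algorithm approaches the limit of PGMO at a better worst-case linear rate than $1-1/L$.

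The factor $q^2$ makes Theorem 4.1 uninformative at moderate accuracy. Its hard instances are also easy for parallel algorithms. The next section removes both limitations.

## 5 Tight bounds with parallel queries

Throughout this section we assume

$$\frac{\mu_1}{\alpha_1}=\frac{\mu_2}{\alpha_2}=q,\qquad L_1\ge3\mu_1,\qquad L_2\ge3\mu_2.\tag{A}$$

Then $q\le1/3$. We use Lemma 4.1 with $\nu=1$, so $\tau=2q$ and $w=\tau/8$. We also put

$$a:=\frac1{128C_0},\qquad h:=aq^2,\qquad \beta:=\log_2\frac1\rho<1.$$

The hard trajectory has three parts. It first reads $N+1$ hidden signs, each stored at a location that is revealed by the preceding step. It then enlarges the product of the signs from a tiny displacement to the displacement $\pm h$. Finally, it turns $\pm h$ into a displacement of the limit whose size is bounded below independently of $q$.

### 5.1 Prescribing one step

**Lemma 5.1** Let $j\ge1$ and $\eta\in(0,1]$. Let $Y\subset[-\eta,\eta]$ be a set whose points are at least $\eta^2$ apart, and let $\pi:Y\to[-\eta,\eta]$ be any map. There are $C^\infty$ functions $\psi_j^+,\psi_j^-$, supported in $\Omega_j$ and with Hessians of norm at most $q$, such that the following hold.

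(i) For the scaled objectives $H+\psi_j^\pm$, one step of Algorithm 1 maps $z_s:=(t_j,hs)$ to $(t_{j-1},h\pi(s))$ for every $s\in Y$. This step satisfies $|p_y|\le p_t$.

(ii) Each $\psi_j^\pm$ is the sum of a function depending only on $(j,\eta)$ and of one bump for each $s\in Y$. That bump is supported in the open disc of radius $h\eta^2/4$ about $z_s$ and depends only on $j,\eta,s,\pi(s)$.

*Proof* Put $\gamma:=4h\eta$ and $r:=h\eta^2/4$. For $s\in Y$ define

$$e_s:=h(s-\pi(s)),\qquad W_s^\pm:=\tau hs\pm\gamma,\qquad U_s^\pm:=\frac{e_s(e_s-W_s^\pm)}{\ell_j}.$$

Since $|e_s|\le\gamma/2$, $|\tau hs|\le\gamma/6$ and $\ell_j\ge2q$, we have $W_s^-<e_s<W_s^+$ and $|U_s^\pm|\le\gamma^2/(2q)$. Set

$$\psi_j^\pm:=\pm b_{(t_j,0),(0,\gamma),w}+\sum_{s\in Y}b_{z_s,(U_s^\pm,0),r}.$$

The small discs are disjoint and lie in $\Omega_j$. By (1), the Hessians have norm at most

$$\frac{C_0\gamma}w+\frac{C_0\gamma^2}{2qr}\le\frac q8+\frac q4.$$

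Because $h\le w/2$, the two gradients at $z_s$ are $(\ell_j+U_s^\pm,W_s^\pm)$. Both have inner product $\|p\|^2$ with $p:=(\ell_j,e_s)$. They thus lie on the line through $p$ perpendicular to $p$, and on opposite sides of $p$ since $W_s^-<e_s<W_s^+$. So $p$ is the element of least norm on the segment joining them. Finally, $|e_s|\le2h\le\ell_j$. ∎

### 5.2 Separating the limits

We use a perturbation $yG(u)$, where $u$ measures progress along the axis and $G$ is a nonnegative sawtooth. Where $G$ decreases, the step moves away from the axis. We arrange that this happens for most iterates.

**Lemma 5.2** There is an absolute constant $c_1>0$ with the following property. For every $q\le1/3$ there are $\Gamma\in[c_1,1/2]$ and a $C^\infty$ function $\psi_0$, supported in $\Omega_0$ and with $\|\nabla^2\psi_0\|\le q$, such that:

(i) For the scaled objectives $H\pm\psi_0$ and each $\xi\in\{-1,1\}$, Algorithm 1 started at $(1,\xi h)$ converges to $(0,\xi\Gamma)$. All its steps satisfy $|p_y|\le p_t$.

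(ii) $H\pm\psi_0=\frac\tau2\|x\|^2\pm\tau\Gamma y$ near the segment $\{0\}\times[-\Gamma,\Gamma]$.

*Proof* **Construction.** Fix a smooth $1$-periodic function $P$ with $1\le P\le2$ and $P'=-1/2$ on $[0,0.99]$. Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0.99]$ and $0$ on $[1,\infty)$. Put

$$u:=1+w-t,\qquad u_*:=\max\{w,0.01\}\le1/12.$$

For a constant $\theta>0$ chosen below, let $\Gamma:=\theta u_*^2/4$. For $u>0$ define

$$G(u):=\big(1-\chi(u/w)\big)\Big[\vartheta(u/u_*)\,\theta uP(100\ln u)+\big(1-\vartheta(u/u_*)\big)\Gamma\Big],$$

$$\Psi(t,y):=y\,G(u)\,\chi(y/u).$$

Set $\Psi:=0$ for $u\le0$. The function $G$ vanishes for $u\le w/2$, equals $\Gamma$ for $u\ge u_*$, and satisfies $0\le G\le2\theta u$.

Each cutoff in $G$ varies only where $u$ is comparable to its scale. Hence $|G'|\le C_1\theta$ and $|G''|\le C_1\theta/u$ with an absolute constant $C_1$. Since $|y|\le u$ on the support of $\Psi$, it follows that $\|\nabla^2\Psi\|\le C_2\theta$ with $C_2$ absolute. Choose

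$$\theta:=\min\{10^{-8}a,\ 1/C_1,\ 1/(2C_2)\},\qquad \psi_0:=\tau\Psi,\qquad c_1:=\theta/40000.$$

This gives the Hessian bound, the bounds on $\Gamma$, and (ii). Reflection in the $t$-axis exchanges the two objectives, so it remains to prove (i) for $\xi=1$.

In the region $u>0$, $|y|<u/2$, the gradients are $\tau(x\pm V)$ with $V:=(-yG'(u),G(u))$. A step therefore has the form

$$u_{k+1}=u_k+\tau\big(t^{(k)}-s_ky_kG'(u_k)\big),\qquad y_{k+1}=(1-\tau)y_k-\tau s_kG(u_k),\tag{5}$$

where $x^k=(t^{(k)},y_k)$ and $s_k\in[-1,1]$. By (2), we may take $s_k=-1$ whenever $\langle x^k,V\rangle\ge\|V\|^2$.

**Growth.** We show by induction that, up to and including the first index $k_*$ with $u_{k_*}\ge u_*$,

$$\theta u_k^2/4\le y_k\le u_k/4.\tag{6}$$

This holds for $k=0$, because $u_0=w$ and $y_0=h=16aw^2$.

Let $1\le k\le k_*$, and assume (6) for all $j<k$. Then $w<u_*=0.01$ and $\tau<0.08$. For each $j<k$ in turn, we have $t^{(j)}\in[0.99,1]$ and $|y_jG'(u_j)|\le0.01$, so

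$$0.9\tau\le u_{j+1}-u_j\le1.1\tau.\tag{7}$$

The upper bound in (6) follows from (7) and $y_k\le y_{k-1}+2\theta\tau u_{k-1}$.

Call $j<k$ *good* if $u_j<0.99u_*$ and the fractional part of $100\ln u_j$ lies in $[0,0.99]$. Call it *bad* otherwise. At a good index, $G\ge\theta u_j$ and $G'\le-48\theta$. By (6),

$$G^2\le4\theta^2u_j^2\le16\theta y_j\le y_j|G'|/3.$$

Consequently,

$$\|V\|^2\le\big(0.01+\tfrac13\big)y_j|G'|\le0.99\,y_j|G'|\le\langle x^j,V\rangle,$$

and $s_j=-1$.

Write $v:=u_k$, and let $n_k$ be the number of bad indices. By (7), $k\tau\le1/90+0.08$, so $(1-\tau)^k\ge0.9$. Unroll (5), using $-s_jG(u_j)\ge-2\theta u_j$ at bad indices. This gives

$$y_k\ge0.9h+\theta\Big(0.9\,\tau\sum_{j<k}u_j-3v\,\tau n_k\Big).\tag{8}$$

By (7) and $u_0\le1.1\tau$,

$$2.2\,\tau\sum_{j<k}u_j\ge2\sum_{j<k}u_j(u_{j+1}-u_j)=v^2-u_0^2-\sum_{j<k}(u_{j+1}-u_j)^2\ge v^2-1.1\tau v.$$

Every bad $u_j$ lies in one of the following intervals:

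- $(0,v/100]$;
- $[0.99u_*,\min\{u_*,v\}]$, which has length at most $v/100$;
- an interval $(e^{(l-0.01)/100},e^{l/100})$, $l\in\mathbb Z$, that meets $[v/100,v]$.

There are at most $461$ intervals of the last kind, since $100\ln100+0.01<461$. Their total length is at most $10^{-4}e^{0.0001}v/(1-e^{-0.01})\le0.011v$. In all we have at most $463$ intervals of total length at most $0.031v$. Hence (7) gives $\tau n_k\le0.035v+463\tau$.

Substituting both estimates into (8), we obtain

$$y_k\ge0.9h+\theta(0.3v^2-1400\tau v)\ge\frac{\theta v^2}4+0.9h-10^7\theta\tau^2\ge\frac{\theta v^2}4.$$

The last inequality uses $h=a\tau^2/4$ and $\theta\le10^{-8}a$. This proves (6). By (7), $k_*$ is finite and $u_{k_*}\le0.1$. For $k<k_*$ we also have $|p_y|\le\tau(y_k+G(u_k))\le0.9\tau\le p_t$.

**Convergence.** At $k_*$ we have $t^{(k_*)}\ge0.9$ and $\Gamma\le y_{k_*}\le u_{k_*}/4$. Now $V=(0,\Gamma)$ and $\langle x^k,V\rangle\ge\Gamma^2$. Thus $s_k=-1$ and

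$$x^{k+1}-(0,\Gamma)=(1-\tau)\big(x^k-(0,\Gamma)\big).$$

Under this recursion $u_k$ increases and $y_k$ decreases to $\Gamma$, so it remains valid for all $k\ge k_*$. The ratio $p_y/p_t$ stays constant and lies in $[0,1]$. ∎

### 5.3 The lower bound

**Theorem 5.1** There is an absolute constant $c>0$ such that, for $m,n\ge2$ and under (A),

$$\mathcal E(N,S)\ge c\,\rho^N\big(\log_2(S+2)\big)^{-\beta}\qquad\text{for all }N\ge1,\ S\ge0.$$

The hard instances are $C^\infty$.

*Proof* **The instances.** Put

$$\eta_j:=2^{1-2^j},\qquad J:=\lceil\log_2\log_2(S+2)\rceil+1,\qquad B:=1/\eta_J,\qquad K:=J+N+1.$$

Then $\eta_0=1$ and $2\eta_j=\eta_{j-1}^2$. The number $B$ is an integer, and $B\ge(S+2)^2/2\ge4S$.

For $1\le j\le J$, apply Lemma 5.1 in $\Omega_j$ with

$$\eta=\eta_{j-1},\qquad Y=\{\pm\eta_j\},\qquad \pi(\pm\eta_j)=\pm\eta_{j-1}.$$

Next draw addresses $\sigma_1,\dots,\sigma_N\in[B]$ and signs $\xi_0,\dots,\xi_N\in\{-1,1\}$, all independent and uniform. Put $\sigma_0=\sigma_{N+1}:=B$. For each *stage* $k=0,\dots,N$, apply Lemma 5.1 in $\Omega_{K-k}$ with

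$$\eta=1/B,\qquad Y=\{\pm\sigma_k/B^2\},\qquad \pi(\pm\sigma_k/B^2)=\pm\xi_k\sigma_{k+1}/B^2.$$

Define

$$\phi_1:=H+\psi_0+\sum_{j=1}^K\psi_j^+,\qquad \phi_2:=H-\psi_0+\sum_{j=1}^K\psi_j^-,\qquad x^0:=(t_K,h/B).$$

By (4) and (A), these two functions have admissible Hessians. Let $\xi:=\xi_0\xi_1\cdots\xi_N$. For the pair $\phi_1,\phi_2$, Algorithm 1 reaches $(t_J,\xi h\eta_J)$ after $N+1$ steps and $(1,\xi h)$ after $J$ more. By Lemma 5.2,

$$x^*=(0,\xi\Gamma),\qquad \|x^0-x^*\|\le R:=4\rho^{-K}.$$

For $i\ge3$, put $\phi_i:=\frac{\mu_i}{2\alpha_i}\|x\|^2+Mt$. The finitely many trajectories above are bounded, and all their steps satisfy $\|p\|\le2p_t$. For one sufficiently large $M$, therefore,

$$\langle\nabla\phi_i(x^k),p^k\rangle\ge(M/2-\|x^k\|)\|p^k\|\ge\|p^k\|^2$$

along all of them. By (2), these objectives do not change the trajectories.

**What a query reveals.** Fix the random seed of an $(N,S)$-algorithm. For $0\le k\le N$ and $\sigma\in[B]$, let $Q(k,\sigma)$ be the union of the two open discs with centers $(t_{K-k},\pm h\sigma/B^2)$ and radius $h/(4B^2)$. These cells are pairwise disjoint.

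By Lemma 5.1(ii), the answer at a point outside all the cells $Q(k,\sigma_k)$ is a fixed function of that point. Inside $Q(k,\sigma_k)$ the answer depends only on the point and on $(\sigma_k,\xi_k,\sigma_{k+1})$. We may therefore use the following stronger oracle. A query in $Q(k,\sigma)$ reports whether $\sigma=\sigma_k$. If so, we call it a *hit* at stage $k$, and it also reveals $\xi_k$ and $\sigma_{k+1}$. Queries outside the cells reveal nothing.

Process the queries of each round in decreasing order of stage. Each answer constrains the hidden variables individually. Given the answers so far, these variables thus remain independent and uniform on their remaining values.

Call a query at stage $k\ge1$ *blind* if it is processed before any hit at stage $k-1$ or $k$. At that moment, only earlier blind queries can have excluded values of $\sigma_k$. Each of the first $S$ blind queries therefore hits with conditional probability at most $1/(B-S)$. The probability that any of them hits is at most $S/(B-S)\le1/3$.

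Suppose that all $N+1$ stages are hit. There are only $N$ rounds, so for some $k\ge1$ the first hit at stage $k$ occurs in a round no later than the first hit at stage $k-1$. By our ordering, that hit at stage $k$ is blind. Moreover, at most $S-1$ queries are not hits. The first blind hit is thus among the first $S$ blind queries. We conclude that all stages are hit with probability at most $1/3$.

**The error.** If some stage is never hit, its sign is not revealed, and $\xi$ is uniform given all answers. The conditional expected error is then at least $\Gamma$. Averaging over the instances and the seed gives

$$\mathcal E(N,S)\ge\frac{2\Gamma}{3R}\ge\frac{c_1}6\rho^K.$$

The result follows from $K\le N+\log_2\log_2(S+2)+3$, $\rho\ge2/3$, and the identity $\rho^{\log_2X}=X^{-\beta}$. ∎

**Remark 5.1** Let $m=2$. By Lemma 5.2(ii), all hard instances have the same Pareto set $\{0\}\times[-\Gamma,\Gamma]$. Its endpoints are the minimizers of $f_1$ and $f_2$, and the limit is one of them. Even if this set is given in advance, every $(N,S)$-algorithm names the wrong endpoint with probability at least $1/3$ on some instance. The constant $c$ is very small, and we have not tried to optimize it.

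### 5.4 A matching upper bound

Additional queries can be used to approximate the gradients near the current iterate. The next lemma bounds the effect of this approximation on the limit. Its one-step inequality is the one used by Svaiter [11, proof of Theorem 3.1].

**Lemma 5.3** Let $q\le1/3$ and $0<\delta\le1/2$. Run Algorithm 1 for $f,\tilde f\in\mathcal F$ from the same point, and suppose that both limits lie within distance $R$ of that point. If

$$\|\nabla\phi_i(x^k)-\nabla\tilde\phi_i(x^k)\|\le\delta R\qquad\text{for all }i\text{ and }k,$$

where $x^k$ are the iterates for $f$, then

$$\|x^*-\tilde x^*\|\le54R\big(\log_2(1/\delta)\big)^{-\beta}.$$

*Proof* Let $E_k:=\|x^k-\tilde x^k\|+\delta R$. Then $\|\nabla\phi_i(x^k)-\nabla\tilde\phi_i(\tilde x^k)\|\le E_k$. By (2),

$$\langle\tilde p^k,p^k\rangle\ge\|p^k\|^2-E_k\|p^k\|,$$

and the same holds with $p^k$ and $\tilde p^k$ exchanged. Adding the two inequalities and using Lemma 3.1, we obtain

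$$\|p^k-\tilde p^k\|^2\le E_k(\|p^k\|+\|\tilde p^k\|)\le4R\rho^kE_k.$$

Put $z_k:=E_k/(2R\rho^k)$. Then $z_0\le\delta$, and whenever $z_k\le1$,

$$z_{k+1}\le\tfrac32\big(z_k+\sqrt{2z_k}\big)\le4\sqrt{z_k}.$$

Let $k:=\max\{0,\lfloor\log_2\log_2(1/\delta)\rfloor-2\}$. If $k\ge1$, induction gives $z_j\le16\,\delta^{2^{-j}}\le1$ for $j\le k$. If $k=0$, then $z_k\le1$ as well. By Lemma 3.1,

$$\|x^*-\tilde x^*\|\le(2+7+7)R\rho^k\le16R\rho^{-3}\big(\log_2(1/\delta)\big)^{-\beta},$$

and $16\rho^{-3}\le54$. ∎

**Theorem 5.2** There is an absolute constant $C$ such that, whenever $q\le1/3$,

$$\mathcal E(N,S)\le C\,n^\beta\rho^N\big(\log_2(S+2)\big)^{-\beta}\qquad\text{for all }N\ge1,\ S\ge0.$$

The bound is attained by a deterministic algorithm that uses only gradients.

*Proof* Spend $N-1$ rounds computing $x^{N-1}$, and put $R':=7\rho^{N-1}R$. By Lemma 3.1, $\|x^{N-1}-x^*\|\le R'$, and all later iterates lie in the ball $\mathcal B$ of radius $2R'$ about $x^{N-1}$.

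If $S+1<81^n$, output $x^{N-1}$. This suffices because $\log_2(S+2)\le7n$.

Otherwise put $\delta:=9(S+1)^{-1/n}$, so that $\delta\le(S+1)^{-1/(2n)}\le1/9$. By the usual volume argument, $\mathcal B$ has a $\delta R'/2$-net with at most $(1+8/\delta)^n\le S+1$ points. Query these points in the last round. Choose any $\tilde f\in\mathcal F$ that agrees with all observed gradients and satisfies $\|x^0-\tilde x^*\|\le R$, and output $\tilde x^*$. Such a function exists, since $f$ is one.

The two problems have the same iterates up to $x^{N-1}$. Their scaled gradients are $1$-Lipschitz and agree on the net, so they differ by at most $\delta R'$ on $\mathcal B$. Apply Lemma 5.3 from $x^{N-1}$ with radius $R'$, and use $\log_2(1/\delta)\ge\log_2(S+2)/(3n)$. ∎

**Remark 5.2** Theorem 5.2 counts queries only. We make no claim about the cost of finding $\tilde f$.

## 6 Consequences for objective imbalances and Nesterov's acceleration

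**Corollary 6.1** There is an absolute constant $\varepsilon_0>0$ with the following property. Let $m,n\ge2$, assume (A), and let $0<\varepsilon\le\varepsilon_0$. Then $\mathcal E(N,S)\le\varepsilon$ requires

$$N+\log_2\log_2(S+2)\ge\frac{\ln(1/\varepsilon)}{3q},$$

while $N=\lceil q^{-1}\ln(7/\varepsilon)\rceil$ and $S=0$ suffice.

*Proof* Take $\varepsilon_0:=\min\{c^2,1/2\}$, so that $\ln(c/\varepsilon)\ge\frac12\ln(1/\varepsilon)$. The first claim follows from Theorem 5.1 and the bound $\ln(1/\rho)\le3q/2$. The second follows from Lemma 3.1. ∎

**Remark 6.1** The corollary applies to the three methods of [1] as follows.

(i) *SPGMO.* Suppose that two objectives have the largest condition number $\kappa\ge3$. The limit of SPGMO then has sequential complexity $\Theta(\kappa\ln(1/\varepsilon))$, already in the plane. With one objective, $O(\sqrt\kappa\ln(\kappa/\varepsilon))$ gradients suffice in every dimension [15]. For this task, a gap between one and several objectives remains for every algorithm.

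(ii) *PGMO.* Let $m=3$, and let the pairs $(\mu_i,L_i)$ be $(1,3)$, $(1,3)$ and $(\zeta,3\zeta)$ with $\zeta\ge1$. Then $\kappa=3$, the imbalance is $\zeta$, and (A) holds for PGMO. Its limit costs $\Theta(\zeta\ln(1/\varepsilon))$ sequential queries, whereas the limit of SPGMO costs $O(\ln(1/\varepsilon))$. The imbalance is therefore part of the difficulty of locating the point that PGMO selects.

(iii) *ASPGMO.* This method uses at most two queries per iteration. In the setting of (i), Theorem 5.1 shows that for each $1\le k\le\kappa$ there is an instance on which its $k$-th iterate is at distance at least $cR/12$ from the limit of SPGMO. For $k$ close to $\kappa$, the merit function bound in [1, Section 6] has by then decreased by a factor $e^{-\Omega(\sqrt\kappa)}$.

## 7 Conclusions

We have determined how fast the limit of the scaled gradient method can be approximated, for smooth strongly convex objectives and constant scalings $\alpha_i\ge L_i$. If an objective attaining $q$ has $\mu_i<L_i$, the method itself has the optimal linear rate $1-q$. Under (A), it is optimal among sequential algorithms up to an absolute factor in the error, and $S$ further parallel queries are worth $\log_2\log_2(S+2)$ iterations, up to a factor in the error that depends only on $n$.

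The following questions remain open.

- Our hard instances are not quadratic. The query complexity of the selected point for quadratic objectives in high dimension may be smaller.
- The lower and upper bounds of Section 5 differ by a factor of order $n^\beta$. The correct dependence on the dimension is not determined here.
- Scalings chosen by backtracking or by the Barzilai–Borwein rule depend on the trajectory and may select other Pareto points. Our theorems do not cover them.
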